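\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\HH}{\mathbb H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{F^\varepsilon}
\newcommand{\V}{V^\varepsilon}
\newcommand{\J}{J^\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A short stability proof for kernel-EDMD MPC]{A short stability proof for
kernel-EDMD MPC under cost controllability with a constraint margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernel extended dynamic mode decomposition (kEDMD) supplies surrogate models for
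model predictive control (MPC). Bold, Schaller, Schimperna, and Worthmann state
that kEDMD-MPC without terminal conditions is practically asymptotically stable
for smooth, cost controllable control-affine systems under a proportional error
bound. We give a short proof, with the same algorithm and horizon condition, that
yields exponential stability for sufficiently accurate surrogates. One hypothesis
needs repair because, as printed, it refers to an empty set. We ask instead that
the controls certifying cost controllability keep a margin from the state
constraints. This margin vanishes with the error bound.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Kernel extended dynamic mode decomposition (kEDMD) turns samples of a
nonlinear system into a surrogate model with pointwise error bounds, see
\cite{Koehne,BPSW}. If the error is small and proportional to the distance from
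the set point, one expects a model predictive controller (MPC) built on the
surrogate to stabilize the plant. The main result of Bold, Schaller, Schimperna,
and Worthmann \cite[Theorem~3]{BSSW} is of this kind. It concerns MPC with
tightened state constraints and no terminal conditions. It asserts practical
asymptotic stability on level sets of the value function if the plant is cost
controllable and the suboptimality index $\alpha_N$ of \cite{GPSW} lies in
$(0,1)$.

The argument in \cite{BSSW} follows \cite{BGSW} and has five ingredients: a
Lipschitz bound for the surrogate that is uniform in the data, the transfer of
cost controllability to the surrogate, the relaxed Lyapunov inequality obtained in
\cite{GPSW} by solving a linear program, uniform continuity of the value function,
and the robustness theorem \cite[Theorem~11.10]{GP}. For problems without state
constraints, Schimperna et al.~\cite{SWSBM} replace the last two by a direct
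estimate of increments of the value function and obtain asymptotic stability; see
\cite{BSWK} for input-output models. Moldenhauer et al.~\cite{MWPNG}, also without
state constraints, prove exponential stability with an error threshold that is
uniform in the horizon~$N$. Their proof rests on continuity of the value function
as well. It assumes a global growth constant $B$ for the surrogate and needs
$N>2B\log B$.

We give a proof that uses none of the five ingredients. The optimal control
sequence of the surrogate is applied to the plant, shifted, prolonged by one step,
and handed back to the surrogate. Each change of model costs a factor close to
one, by the triangle inequality. The prolongation is a short induction on the
horizon. The only result we import is the textbook error estimate for kernel
interpolation, which we use to handle the constraint tightening. For a fixed
horizon with $\alpha_N\in(0,1)$ and sufficiently accurate surrogates, this gives
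recursive feasibility and exponential stability on every level set on which the
plant is cost controllable. The state constraints may be active.

The algorithm, the proportional error bound (cluster radius zero), and the horizon
condition are those of \cite{BSSW}, and the smoothness assumed there suffices. We
change one thing. The set on which \cite{BSSW} imposes cost controllability is
empty as printed, so the printed theorem is vacuous. We require instead that the
controls in the growth bound keep the first $N$ predicted states at distance
$(N+1)\eps$ from the boundary of the constraint set, where $\eps$ is the error
bound. Remarks~\ref{rem:empty} and~\ref{rem:margin} compare the two hypotheses.
Section~\ref{sec:example} shows that the obvious repair without an extra margin
fails even for an exact model.

Several ideas are borrowed. Following the old optimal control for a while and then
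switching to a control from the growth bound is the device of
\cite{TMT,Gruene,GPSW}; see \cite{RA} for continuous time. Our weights encode the
product formula of \cite{GPSW}. Consecutive horizons are compared by induction in
\cite{GR}, see also \cite{KMST}. The observation that a local growth bound is
enough, because distant states are expensive, is used in \cite{BGW}.

\medskip
\noindent\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm,
$\|x\|_Q^2=x^\top Qx$, and $[a:b]=\mathbb Z\cap[a,b]$. The closed ball of radius
$r$ around the origin is $\mathcal B_r$, and
$A\ominus\mathcal B_r=\{x: x+\mathcal B_r\subseteq A\}$.

\section{Kernel EDMD for control systems}

\noindent Consider a bounded open neighborhood $\Omega\subset\R^n$ of the origin
with Lipschitz boundary, a compact set $\U\subset\R^m$ with
$0\in\operatorname{int}\U$, and the plant
\begin{equation}\label{eq:plant}
x^+=F(x,u)=g_0(x)+\sum\nolimits_{j=1}^m g_j(x)u_j,\qquad (x,u)\in\Omega\times\U,
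\end{equation}
with locally Lipschitz maps $g_j:\Omega\to\R^n$.

\medskip
\noindent\textbf{Kernel interpolation}. Let $\Phi_z(x)=\phi(\|x-z\|)$ be the
Wendland kernel of smoothness degree $s\ge1$, and let $\HH$ be its reproducing
kernel Hilbert space on $\Omega$. The features $\Phi_z$, $z\in\Omega$, span a
dense subspace of $\HH$. For nodes $\cX=\{x_1,\dots,x_d\}\subset\Omega$, let
$P_\cX$ be the orthogonal projection onto
$V_\cX=\operatorname{span}\{\Phi_{x_1},\dots,\Phi_{x_d}\}$. Then $P_\cX f$ is the
unique element of $V_\cX$ that agrees with $f$ on $\cX$. Denote the fill distance
by $h_\cX=\sup_{x\in\Omega}\operatorname{dist}(x,\cX)$. By
\cite[Theorem~11.17]{Wendland}, there are $C_W,h_0>0$ such that $h_\cX\le h_0$
implies
\begin{equation}\label{eq:wendland}
\sup\nolimits_\Omega|f-P_\cX f|\le C_W\,h_\cX^{s+1/2}\|f\|_\HH
\qquad\forall\,f\in\HH .
\end{equation}

\medskip
\noindent\textbf{The surrogate}. From data at the nodes, kEDMD computes a model
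\[
\F(x,u)=g_0^\eps(x)+\sum\nolimits_{j=1}^m g_j^\eps(x)u_j
\]
in which every component of every $g_j^\eps$ belongs to $V_\cX$, see
\cite[Section~2]{BSSW}. Nothing else about the construction matters here. We fix a
constant $C>0$.

\begin{assumption}[Smoothness and error bound]\label{a:error}
The components of $g_0,\dots,g_m$ belong to $\HH$, we have $0\in\cX$, and
\begin{equation}\label{eq:error}
\|F(x,u)-\F(x,u)\|_\infty\le C\,h_\cX^{s-1/2}\operatorname{dist}(x,\cX)
\qquad\forall\,(x,u)\in\Omega\times\U .
\end{equation}
The number $\eps$ bounds the right-hand side on $\Omega$, that is,
$\eps\ge C h_\cX^{s+1/2}$.
\end{assumption}

The bound~\eqref{eq:error} and $0\in\cX$ are hypotheses of
\cite[Theorem~3]{BSSW}. That theorem also relies, through \cite[Lemma~1]{BSSW}, on
$F\in C_b^{\lceil\sigma\rceil}$ with $\sigma=s+(n+1)/2$. This implies our
smoothness condition, since $\HH$ is the Sobolev space $H^\sigma(\Omega)$.

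The actual error is much smaller than $\eps$. To see this, we
apply~\eqref{eq:wendland} to the residual, a standard step in kernel
approximation, cf.~\cite{Schaback}.

\begin{lemma}[Approximation error]\label{lem:error}
For each $\delta>0$ there is $\eps_0>0$ such that Assumption~\ref{a:error} with
$\eps\le\eps_0$ implies
\[
\|F(x,u)-\F(x,u)\|\le\delta\min\{\eps,\|x\|\}
\qquad\forall\,(x,u)\in\Omega\times\U .
\]
\end{lemma}

\begin{proof}
If $\eps\to0$, then $h_\cX\to0$. So the bound $\delta\|x\|$ follows
from~\eqref{eq:error} and $\operatorname{dist}(x,\cX)\le\|x\|$.

By~\eqref{eq:error} and $0\in\operatorname{int}\U$, we have $g_j^\eps=g_j$ on
$\cX$. Hence, if $f$ is a component of $g_j$, the corresponding component of
$g_j^\eps$ is $P_\cX f$. Applying~\eqref{eq:wendland} to $f-P_\cX f$ gives
\[
\sup\nolimits_\Omega|f-P_\cX f|\le (C_W/C)\,\eps\,\|f-P_\cX f\|_\HH .
\]
As $\U$ is bounded, it remains to show $\|f-P_\cX f\|_\HH\to0$ for $h_\cX\to0$.
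This holds for $f=\Phi_z$, because
$\|\Phi_z-\Phi_{x_i}\|_\HH^2=2\phi(0)-2\phi(\|z-x_i\|)$. It extends to all
$f\in\HH$ by density, because $\|I-P_\cX\|\le1$.
\end{proof}

\section{MPC with the kernel surrogate}

\noindent The state constraint is a compact convex set $\X\subset\Omega$ with
$0\in\operatorname{int}\X$. For real $r\ge0$ we abbreviate
\[
\X_r:=\X\ominus\mathcal B_{r\eps}.
\]
For $r\ge1/3$, every point within distance $\eps/3$ of $\X_r$ lies in
$\X_{r-1/3}$.

Given an initial state $x$ and a control sequence $u$, let $x_u(k)$ and
$x_u^\eps(k)$ be the trajectories of $F$ and $\F$. With symmetric positive
definite matrices $Q$ and $R$, put $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$,
$\ell^*(x)=\|x\|_Q^2$, and
\[
J_k(x,u)=\sum_{i=0}^{k-1}\ell(x_u(i),u(i)),\qquad
\J_k(x,u)=\sum_{i=0}^{k-1}\ell(x_u^\eps(i),u(i)).
\]
Fix a horizon $N\ge2$. For $x\in\X$, the admissible sequences of the plant and of
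the surrogate are
\begin{align*}
\cU_k(x)&=\{u\in\U^k: x_u(i)\in\X\text{ for all }i\in[1:k]\},\\
\cU_N^\eps(x)&=\{u\in\U^N: x^\eps_u(i)\in\X_i\text{ for all }i\in[1:N]\}.
\end{align*}

\medskip
\noindent\textbf{kEDMD-MPC} \cite[Algorithm~1]{BSSW}. At the current state $x$,
find a minimizer $u$ of
\begin{equation}\label{eq:OCP}\tag{OCP}
\V_N(x):=\inf\{\J_N(x,u): u\in\cU_N^\eps(x)\},
\end{equation}
apply $\mu_N^\eps(x):=u(0)$ to the plant, and repeat at $F(x,\mu_N^\eps(x))$.

\medskip
Any minimizer may be chosen. The pairs $(x,u)$ with $x\in\X$ and
$u\in\cU_N^\eps(x)$ form a compact set on which $\J_N$ is continuous. Hence a
minimizer exists whenever \eqref{eq:OCP} is feasible, and the \emph{level sets}
$\{x\in\X:\V_N(x)\le c\}$, $c\in\R$, are closed.

Finally, fix a bounded nondecreasing sequence $(B_k)_{k\in\N}$ in $[1,\infty)$
that does not depend on $\eps$.

\begin{assumption}[Cost controllability on a set $\X^\eps\subseteq\X$]\label{a:cc}
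Every $x\in\X^\eps$ admits a sequence $u:\N_0\to\U$ with
\begin{align}
J_k(x,u)&\le B_k\,\ell^*(x)&&\forall\,k\in\N,\label{eq:growth}\\
x_u^\eps(k)&\in\X_{N+1}&&\forall\,k\in[1:N].\label{eq:margin}
\end{align}
\end{assumption}

\begin{remark}[The printed hypothesis]\label{rem:empty}
In place of~\eqref{eq:margin}, \cite{BSSW} requires $x_u^\eps(k)\in\X_k$ for
\emph{all} $k\in\N$, and takes for $\X^\eps$ the set of states from which this is
possible. Since $\X$ is bounded, $\X_k$ is empty for large $k$. So the printed
hypothesis is the case $\X^\eps=\emptyset$ of Assumption~\ref{a:cc}.
Condition~\eqref{eq:margin} imposes nothing after time $N$. Up to time $N$, it
asks for $\eps$ more than the largest tightening in~\eqref{eq:OCP}. It restricts
only the controls in~\eqref{eq:growth}, not the optimal ones.
\end{remark}

\section{Stability of the closed loop}

\noindent The stability notion of \cite[Definition~2]{BSSW} is the following.

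\begin{definition}\label{def:PAS}
The origin is \emph{practically asymptotically stable} (PAS) on a set
$S\subseteq\X$, which may depend on the surrogate, if there is
$\beta\in\mathcal{KL}$ with the following property. For every $r>0$ and all
sufficiently small $\eps$, problem \eqref{eq:OCP} is feasible on $S$, and each
closed-loop trajectory $x(\cdot)$ of the plant with $x(0)\in S$ stays in $S$ and
obeys $\|x(k)\|\le\max\{\beta(\|x(0)\|,k),r\}$ for all $k\in\N_0$.
\end{definition}

Lemma~\ref{lem:compare} moves control sequences between plant and surrogate.
Proposition~\ref{prop:prolong}, which involves only the plant, prolongs them.
Theorem~\ref{thm:main} combines the two.

\begin{lemma}[Change of model]\label{lem:compare}
For each $\kappa>1$ there is $\eps_0>0$ such that the following holds under
Assumption~\ref{a:error} with $\eps\le\eps_0$. Let $x\in\X$ and $u\in\U^N$, and
suppose that one of the trajectories $x_u$, $x_u^\eps$ lies in $\X_{1/3}$ at times
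$1,\dots,N$. Then both are defined up to time $N$,
\[
\|x_u(k)-x_u^\eps(k)\|\le\eps/3\qquad\forall\,k\in[0:N],
\]
and $\kappa^{-1}\J_N(x,u)\le J_N(x,u)\le\kappa\J_N(x,u)$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $F$ in the state on $\X\times\U$, and put
$\Lambda=1+L+\dots+L^{N-1}$. Apply Lemma~\ref{lem:error} with some
$\delta\le1/(3\Lambda)$, and write $d_k=\|x_u(k)-x_u^\eps(k)\|$. If both
trajectories lie in $\X$ before time $k$, then $d_0=0$ and
$d_{i+1}\le Ld_i+\delta\min\{\eps,\|x_u^\eps(i)\|\}$ for $i<k$. Thus
\[
d_k\le\Lambda\delta\min\Big\{\eps,\max_{i<k}\|x_u^\eps(i)\|\Big\}\le\eps/3,
\]
and both lie in $\X$ at time $k$ too. By induction, this estimate holds for all
$k\in[1:N]$.

The square root of the cost is a norm of the vector of all states and controls.
Let $\underline\lambda$ and $\bar\lambda$ be the extreme eigenvalues of $Q$. Since
$\underline\lambda\|x_u^\eps(i)\|^2\le\J_N(x,u)$ for $i<N$, the triangle
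inequality gives
\[
\Big|\sqrt{J_N(x,u)}-\sqrt{\J_N(x,u)}\Big|
\le\Big(\bar\lambda\sum_{k<N}d_k^2\Big)^{1/2}
\le\delta\Lambda\sqrt{N\bar\lambda/\underline\lambda}\;\sqrt{\J_N(x,u)} .
\]
Choosing $\delta$ small enough proves the claim.
\end{proof}

We now rewrite the horizon condition. With $p_k:=\prod_{i=2}^k(1-1/B_i)$, the
index used in \cite{BSSW} is
\begin{equation}\label{eq:alpha}
\alpha_N:=1-\frac{(B_N-1)\prod_{i=2}^N(B_i-1)}
{\prod_{i=2}^NB_i-\prod_{i=2}^N(B_i-1)}=\frac{1-B_Np_N}{1-p_N}.
\end{equation}
So $\alpha_N\in(0,1)$ means $0<B_Np_N<1$. In that case, let $M\in[2:N]$ be the
first index with $B_Mp_M<1$, set $q:=B_Mp_M\in(0,1)$, and define
\[
(\gamma_k,w_k):=
\begin{cases}
\big(B_k,\ q/(B_kp_k)\big),&k\in[2:M],\\
\big(B_M+k-M,\ 1\big),&k\in[M+1:N].
\end{cases}
\]
Then $0<w_k\le1$, with $w_k=1$ for $k\ge M$, and
\begin{equation}\label{eq:weights}
\gamma_kw_k=q+w_2+\dots+w_k\qquad\forall\,k\in[2:N].
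\end{equation}
Indeed, for $k\le M$ we have $w_k=q/p_k-q/p_{k-1}$ with $p_1=1$, so the sum
telescopes. After that, both sides grow by one in each step.

Call $u\in\U^k$ \emph{safe} for $x$ if $x_u(i)\in\X_{N+2/3}$ for all $i\in[1:k]$.
A \emph{prolongation} of $u\in\cU_{k-1}(x)$ is a sequence in $\U^k$ that consists
of the first $j$ entries of $u$, for some $j\in[0:k-2]$, followed by a sequence
that is safe for $x_u(j)$. The \emph{tail} of $u$ is $u$ without its first entry,
applied from the state $x_u(1)$.

\begin{proposition}[Prolongation]\label{prop:prolong}
Let $\alpha_N\in(0,1)$, $\eta\in[0,\infty]$, and
$E=\{x\in\X:\ell^*(x)\le\eta\}$. Suppose that for all $x\in E$ and $k\in[2:M]$
there is a safe $u\in\U^k$ with $J_k(x,u)\le B_k\ell^*(x)$. Then the following
holds for every $k\in[2:N]$.
\begin{itemize}
\item[(i)] Each $x\in E$ has a safe $u\in\U^k$ with
$J_k(x,u)\le\gamma_k\ell^*(x)$.
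\item[(ii)] Let $x\in\X$ and $u\in\cU_{k-1}(x)$ satisfy
$J_{k-1}(x,u)\le(w_2+\dots+w_k)\,t$ for a real number $t\le\eta$. Then $u$ has a
prolongation $v$ with $J_k(x,v)\le J_{k-1}(x,u)+qt$.
\end{itemize}
\end{proposition}

\begin{proof}
We prove both claims together by induction on $k$.

(i) For $k\le M$ this is the hypothesis. For $k>M$, put $t=\ell^*(x)$ and take the
safe sequence given by (i) for $k-1$. Its tail costs at most
\[
(\gamma_{k-1}-1)t\le(\gamma_{k-1}-q)t=(w_2+\dots+w_{k-1})t .
\]
By (ii) for $k-1$, the tail can be prolonged at an extra cost of at most
$qt\le t$. Restoring the first entry gives a safe sequence of length $k$ and cost
at most $(\gamma_{k-1}+1)t=\gamma_kt$.

(ii) Decreasing $t$, we may assume $J_{k-1}(x,u)=(w_2+\dots+w_k)t$. If
$\ell(x,u(0))\le w_kt$, then $x\in E$. The sequence from (i) is then a
prolongation with $j=0$, and by~\eqref{eq:weights} it costs at most
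$\gamma_kw_kt=J_{k-1}(x,u)+qt$. Otherwise $k\ge3$, and the tail of $u$ costs less
than $(w_2+\dots+w_{k-1})t$. Keep $u(0)$ and prolong the tail by (ii) for $k-1$.
\end{proof}

We can now prove \cite[Theorem~3]{BSSW}, with cost controllability as in
Assumption~\ref{a:cc} and with exponential convergence. Write $\gamma:=\gamma_N$
and
\[
\kappa:=\Big(1+\frac{1-q}{2\gamma}\Big)^{1/2}>1,\qquad
\rho:=1-\frac{1-q}{2\gamma}\in(0,1).
\]
These constants depend only on $B_2,\dots,B_N$ and satisfy
$\kappa^2\gamma-1=\rho\gamma-q$.

\begin{theorem}\label{thm:main}
Let the horizon $N$ satisfy $\alpha_N\in(0,1)$. Then there is $\eps_0>0$ with the
following property. Let Assumptions~\ref{a:error} and~\ref{a:cc} hold with
$\eps\le\eps_0$, and let $S=\{x\in\X:\V_N(x)\le c\}$ be any level set contained in
$\X^\eps$. Then
\begin{equation}\label{eq:contraction}
\V_N\big(F(x,\mu_N^\eps(x))\big)\le\rho\,\V_N(x)\qquad\forall\,x\in S .
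\end{equation}
Every closed-loop trajectory that starts in $S$ remains in $S$ and satisfies
\[
\|x(k)\|_Q^2\le\kappa\gamma\,\rho^k\,\|x(0)\|_Q^2\qquad\forall\,k\in\N_0 .
\]
In particular, the origin is PAS on $S$.
\end{theorem}

\begin{proof}
Take $\eps_0$ from Lemma~\ref{lem:compare} for the above $\kappa$, and so small
that $\mathcal B_{N\eps_0}\subseteq\X$. We may assume $S\ne\emptyset$, so that
$c\ge0$. By~\eqref{eq:growth}, some plant trajectory has finite total cost. Its
states and controls tend to zero, whence $F(0,0)=0$. By~\eqref{eq:error},
$\F(0,0)=0$ as well, and so $0\in S$.

Let $\eta:=\inf\{\ell^*(y):y\in\X\setminus S\}$, with $\inf\emptyset=\infty$, and
let $E$ be as in Proposition~\ref{prop:prolong}. If $x\in E\setminus\{0\}$, then
$\theta x\in S$ for all $\theta\in[0,1)$. As $S$ is closed, we get
$E\subseteq S\subseteq\X^\eps$. By~\eqref{eq:margin} and Lemma~\ref{lem:compare},
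the controls of Assumption~\ref{a:cc} are safe up to length $N$. Hence
Proposition~\ref{prop:prolong} applies.

\smallskip
\emph{Step 1: upper bound}. We claim that
\begin{equation}\label{eq:upper}
\V_N(x)\le\kappa\gamma\min\{\ell^*(x),\eta\}\qquad\forall\,x\in S .
\end{equation}
By Lemma~\ref{lem:compare}, a sequence of length $N$ that is safe for $x$ belongs
to $\cU_N^\eps(x)$. So for $x\in E$ the claim follows from that lemma and
Proposition~\ref{prop:prolong}(i). For $x\in S\setminus E$ we have $\eta<\infty$,
and it suffices to show $c\le\kappa\gamma\eta$. Choose $y_i\in\X\setminus S$
converging to some $y\in\X$ with $\ell^*(y)=\eta$. Let $u\in\U^N$ be the sequence
that Proposition~\ref{prop:prolong}(i) provides for $y$. For large $i$, continuity
of $F$ shows that $u$ keeps the plant trajectory from $y_i$ in $\X_{N+1/3}$ at
times $1,\dots,N$. Lemma~\ref{lem:compare} then gives $u\in\cU_N^\eps(y_i)$ and
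\[
c<\V_N(y_i)\le\kappa J_N(y_i,u)\longrightarrow\kappa J_N(y,u)\le\kappa\gamma\eta .
\]

\smallskip
\emph{Step 2: contraction}. Let $u$ solve \eqref{eq:OCP} at $x\in S$, and put
$x^+=F(x,u(0))$ and $t=\V_N(x)/(\kappa\gamma)$. By~\eqref{eq:upper},
$t\le\min\{\ell^*(x),\eta\}$. Lemma~\ref{lem:compare} yields
$x_u(k)\in\X_{k-1/3}$ for $k\in[1:N]$ and $J_N(x,u)\le\kappa\V_N(x)$. So
$x^+\in\X$, and the tail of $u$ lies in $\cU_{N-1}(x^+)$. On the plant it costs at
most
\[
\kappa\V_N(x)-\ell^*(x)\le(\kappa^2\gamma-1)t=(\rho\gamma-q)t
\le(w_2+\dots+w_N)t .
\]
By Proposition~\ref{prop:prolong}(ii), the tail has a prolongation $v$ with
$J_N(x^+,v)\le\rho\gamma t$. At each time $k\in[1:N]$, the plant trajectory from
$x^+$ under $v$ either equals $x_u(k+1)$ or lies in $\X_{N+2/3}$. In both cases it
lies in $\X_{k+2/3}$. Using Lemma~\ref{lem:compare} once more, we obtain
$v\in\cU_N^\eps(x^+)$ and
\[
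\V_N(x^+)\le\kappa J_N(x^+,v)\le\kappa\rho\gamma t=\rho\,\V_N(x).
\]

This proves~\eqref{eq:contraction}, and with it $x^+\in S$. Iterating and
using~\eqref{eq:upper}, we find
\[
\ell^*(x(k))\le\V_N(x(k))\le\rho^k\,\V_N(x(0))\le\kappa\gamma\rho^k\ell^*(x(0)).
\]
Thus Definition~\ref{def:PAS} holds with
$\beta(a,k)=(\kappa\gamma\rho^k\bar\lambda/\underline\lambda)^{1/2}a$, and the
same $\eps_0$ serves for every $r>0$.
\end{proof}

\begin{remark}[On a fixed set the margin is automatic]\label{rem:margin}
Let $D\subseteq\X$ be independent of $\eps$. Suppose that \eqref{eq:growth} holds
on $D$ with controls for which $x_u(1),\dots,x_u(N)\in\X\ominus\mathcal B_a$,
where $a>0$ is fixed. By Lemma~\ref{lem:compare}, Assumption~\ref{a:cc} then holds
with $\X^\eps=D$ for every surrogate satisfying Assumption~\ref{a:error} with
$\eps\le\min\{\eps_0,a/(N+2)\}$. By the same lemma, one may take $a=2\eps_1/3$ if
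the controls merely belong to $\cU_N^{\eps_1}(x)$ for one such surrogate of
accuracy $\eps_1\le\eps_0$. So on a fixed set, the first $N$ of the constraints
printed in \cite{BSSW} already imply~\eqref{eq:margin} for all small $\eps$.
\end{remark}

\section{An example without margin}\label{sec:example}

\noindent One might try to repair the printed hypothesis by just stopping the
growth of the tightening. This would replace~\eqref{eq:margin} by
\begin{equation}\label{eq:capped}
x_u^\eps(k)\in\X_{\min\{k,K\}}\qquad\forall\,k\in\N
\end{equation}
for some fixed $K\ge N$. Then feasibility can be lost even with the exact model
$\F=F$. Write the state as $x=(\xi_1,\dots,\xi_4)$ and take
\[
F(x,u)=\tfrac12(0,\ \xi_1+u,\ \xi_2,\ \xi_3),\qquad
\X=[-1,1]^3\times[-\tfrac1{20},\tfrac1{20}],\qquad \U=[-1,1],
\]
with $Q=I$, $R=1/4$, $N=2$, and $0<\eps\le1/(20K)$.

The control $(-\xi_1,0,0,\dots)$ produces the states $(0,0,\xi_2/2,\xi_3/2)$ and
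$(0,0,0,\xi_2/4)$, and then the origin. It satisfies~\eqref{eq:growth} with
$B_1=B_2=5/4$ and $B_k=21/16$ for $k\ge3$, so that $\alpha_2=15/16$. The fourth
coordinates at times $1$ and $2$ do not depend on the control. Hence this control
satisfies~\eqref{eq:capped} at every state where \eqref{eq:OCP} is feasible. These
states form a level set $S$, since $\V_2$ is bounded on them.

At $(1,0,0,0)\in S$, the optimal control is $(-1/2,0)$ and the successor state is
$(0,1/4,0,0)$. From there, every control makes the fourth coordinate equal to
$1/16>1/20$ after two steps. So \eqref{eq:OCP} becomes infeasible, however small
$\eps$ is.

\section{Conclusions}

\noindent For smooth control-affine plants, a proportional error bound, cost
controllability with the margin~\eqref{eq:margin}, and $\alpha_N\in(0,1)$ imply
that kEDMD-MPC with a sufficiently accurate surrogate is exponentially stable on
all level sets contained in $\X^\eps$. The proof builds a single candidate control
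on the plant. It needs neither a Lipschitz bound for the surrogate nor continuity
of the value function. As in \cite[Theorem~3]{BSSW}, a positive cluster radius is
not covered, and the threshold $\eps_0$ depends on the horizon.

\end{document}
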